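\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\spill}{\mathsf{spill}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{The Price of Other Users' Changes\\ in Online Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative filtering, each user's recommendations depend on the ratings of others. A user whose preferences never change may therefore be harmed when the others change theirs. We show that this harm is unavoidable and determine its size. Consider $N$ users, each preference type held by at least $N/K$ of them, and suppose that users change type up to $V$ times, at well-spaced rounds. For each fixed even $r$, and under mild size conditions, the optimal high-probability regret of a user who never changes is $K^{2/r}$, up to logarithmic factors, throughout the range $KV^{r-1}\le N\le V^{r+1}/K^4$. With a static population it is polylogarithmic. If users may change after every session of a fixed length $\ell\ge2$, the optimal regret is $K^{1/\lfloor\ell/2\rfloor}$ for all sufficiently large populations and horizons, again up to logarithms. One algorithm attains these bounds, without knowing $K$ or $V$ and without any separation between types. It never clusters users. It runs a perceptron on a potential computed directly from their ratings.
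\end{abstract}

\section{Introduction}

An online collaborative filtering (CF) system offers each user one new item per round and observes a noisy rating. No item is offered twice to the same user, so good recommendations must be inferred from other people's ratings. When users fall into $K$ fixed types and the population is large, a user needs a number of ratings only logarithmic in $K$ before receiving good recommendations \cite{BCS,BK}.

Huleihel, Pal and Shayevitz \cite{HPS} extended this model to users who change type. For $V$ changes per user in $T$ rounds, they bounded the average regret by $\delta T$ plus terms of order $\sqrt{VT}$. They also identified what separates the problem from non-stationary bandits: one user's changes can damage the recommendations made to another. An average over users does not measure this damage, because those who change must in any case pay for their own changes. We therefore ask: \emph{how much regret must a user suffer because of the changes of others?} We call this quantity the \emph{spillover}.

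Changes cut each user's history into stretches of constant type. A dependence among $r$ items is visible only when all $r$ are rated within one stretch. There are about $NV$ stretches, each covering at most a $1/V$ fraction of the catalog. Seeing all dependences of order $r$ thus takes about $V^{r-1}$ users. We show that these dependences are worth a regret of exactly $K^{2/r}$, up to logarithms.

\medskip\noindent\textbf{Main Contributions.}
First, we bound the regret of each individual user (Theorem~\ref{thm:up}). For well-spaced changes and every admissible even $r$, a user who changes $V_u$ times has, with probability $1-\delta$, regret
\[
\widetilde O\Big((1+V_u)K^{2/r}+V\big(K^2/(\delta N)\big)^{1/(r-1)}\Big).
\]
The theorem also covers arbitrary patterns of change, at the cost of one more term. Second, we prove a lower bound for every adaptive algorithm, even one that knows which user never changes (Theorem~\ref{thm:low}). Together these show that the spillover decreases in steps as the population grows (Corollary~\ref{cor}). For instance, if $V=\sqrt T$ and $K=T^{1/20}$, then for every fixed integer $j\ge1$,
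\[
N=T^{j}\qquad\Longrightarrow\qquad\text{spillover}=\widetilde\Theta\big(K^{1/j}\big).
\]
No population of polynomial size restores the logarithmic dependence on $K$.

\medskip\noindent\textbf{Related Work.}
The static model is due to Bresler, Chen and Shah \cite{BCS}. Nearly optimal regret is known for random noiseless preferences \cite{BK,KB}, and optimal regret for adversarial biclustered preferences \cite{PVHGP}. Pal et al.\ \cite{PSSJ} treat noisy rewards with limited repetition. These works assume fixed preferences and aggregate the regret over users. Changing preferences have also been studied in bandit models with observed features \cite{LWW,GN}. For a single user who may repeat actions, Zhang, Zhu and Xie \cite{ZZX} show that regret against a threshold is logarithmic per change. To our knowledge, no earlier work gives matching bounds on the cost of one user's changes to another.

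The closest statistical results are offline. Meister and Valiant \cite{MV} recover a label vector shared by a $1/K$ fraction of workers, each rating $r$ items, when the other workers are adversarial. There $r$ must be at least of order $\log K$. In our model a user's changes do not depend on the items offered, and $r=2$ is already useful. Diakonikolas and Kane \cite{DK} show that the moments of order $r$ of a $K$-component mixture confine its components to a set of effective dimension about $K^{2/r}$. This is the exponent we find for regret. Our argument is different, and allows every user to have different rating probabilities.

We borrow several tools. Our potential is a multilinear analogue of that of the $p$-norm perceptron \cite{GLS,Gen}. Turning mistake sets into experts, and aggregating them under bounded noise, follows Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Concatenating experts over time follows \cite{HW}. The lower bound uses the limited-independence construction of \cite{ABI}.

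\section{Model and Learning Problem}

\noindent\textbf{Static Model.}
There are $N$ users, $M$ items and $T\le M$ rounds. In round $t$ the algorithm simultaneously recommends to each user $u$ an item $\pi_{u,t}$ that $u$ has not received before. When $u$ receives item $i$, the rating $R_{ui}$ is $+1$ with an unknown probability $p_{ui}$ and $-1$ otherwise, independently of everything else. The item is \emph{likable} if $p_{ui}>1/2$. The \emph{type} of $u$ is the vector in $\{\pm1\}^M$ that records which items are likable. Users of one type may have different probabilities, and distinct types may differ on a single item.

\medskip\noindent\textbf{User Variations.}
The probabilities $p_{ui}(t)$ may depend on the round. As in \cite{HPS}, their evolution is fixed in advance. User $u$ \emph{changes} at $t$ if the types of $u$ in rounds $t$ and $t+1$ differ. Let $V_u$ be the number of changes of $u$, and let $\overline V=N^{-1}\sum_uV_u$.

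Fix $\ell\in[T]$ and put $V=T/\ell$. A change is \emph{hasty} if it comes fewer than $\ell$ rounds after the same user's previous change. Let $H_\ell$ be the total number of hasty changes divided by $N$, so that $H_\ell\le\overline V$. An instance is \emph{$\ell$-spaced} if $H_\ell=0$. It has \emph{sessions of length $\ell$} if all probabilities are constant on each interval $((j-1)\ell,j\ell]$. Instances with such sessions are $\ell$-spaced.

\medskip\noindent\textbf{Learning Problem and Regret.}
The regret of user $u$ is the number of unlikable recommendations,
\[
\reg_u=\sum_{t\in[T]}\mathbf 1\big[p_{u\pi_{u,t}}(t)\le1/2\big].
\]
The reward studied in \cite{HPS} is $T-N^{-1}\sum_u\E\,\reg_u$.

\section{Algorithms and Theoretical Guarantees}

Algorithm \textsc{Crowd} takes a noise margin $\Delta$, a lower bound $\mu$ on the fraction of likable items, and a tolerance $\delta\in(0,1/2]$. For convenience its horizon $T\ge4$ is a power of two. Logarithms are natural unless marked. Put
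\[
b=\big\lceil\mu^{-1}\log(4T/\delta)\big\rceil,\qquad\alpha=\delta/(4\log_2T),
\]
and suppose that $M\ge bT$. We describe the components first. The pseudocode is in Procedures~\ref{alg:main} and~\ref{alg:dec}.

\paragraph{Slates and panels.}
The algorithm draws disjoint \emph{slates} $Z_1,\dots,Z_T$ of $b$ items each, uniformly at random. For a set of rounds $\cI$, let $Z(\cI)=\bigcup_{t\in\cI}Z_t$. For each \emph{scale} $B\in\{1,2,4,\dots,T/2\}$, the \emph{batches} of scale $B$ are the intervals $((j-1)B,jB]$.

Users are independently assigned to at most one \emph{panel}, with probability $\alpha$ for each scale. During a batch of scale $B$, each member of panel $B$ receives an independent, uniformly random sequence of $B$ distinct items from the slates of the next batch. (In the last batch, the slates of the first are used.) Users in no panel are \emph{regular}. In round $t$ they receive an item of $Z_t$.

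\paragraph{The potential.}
A \emph{design} $\theta=(\cB,\cW,r)$ has three parts: a batch $\cB$ of some scale $B$, other than the first; a family $\cW$ of adjacent intervals of equal length, called \emph{windows}, inside the preceding batch of scale $B$; and an even integer $2\le r\le T$. Let $A_{v,W}$ be the set of items that user $v$ receives in window $W$. For $I\subseteq Z(\cB)$ with labels $s\in\{\pm1\}^I$, define
\begin{equation}\label{eq:phi}
\Phi_\theta(I,s)=\sum_{v\in\text{panel }B}\ \sum_{W\in\cW}\ \sum_{\substack{S\subseteq I\cap A_{v,W}\\|S|=r}}\ \prod_{i\in S}s_iR_{vi}.
\end{equation}
This quantity is known before $\cB$ begins. Adding a new item $i$ with label $y$ changes it by $y\,G_\theta(I,s,i)$, where $G_\theta$ does not depend on $y$. If we guess the label of $i$ to be the sign of $G_\theta$, then storing a corrected guess cannot increase the potential. Procedure \textsc{Decode} labels items in this way, given the set $E$ of items on which its guess is to be corrected. We also allow a \emph{trivial design}, with $G_\theta\equiv0$.

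\paragraph{Experts.}
A \emph{piece} is a triple $(\cI,\theta,E)$, where $\cI$ is an interval of rounds, $E\subseteq[M]$, and $\theta$ is either trivial or has a batch containing $\cI$. An \emph{expert} $h$ is a sequence of pieces whose intervals partition $[T]$. Running \textsc{Decode} on each piece gives a label $h(i)$ to every slate item. The labels on $Z_t$ are available in round $t$. The prior weight of $h$ is $\omega(h)=\prod M^{-9-|E|}$, the product being over its pieces. Each regular user follows a weighted vote of the experts.

\begin{algorithm}[t]
\caption{\textsc{Crowd}$(\Delta,\mu,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw the slates and panels. Set $\omega_u(h)\leftarrow\omega(h)$ for all regular $u$ and experts $h$.
\FOR{$t=1,\dots,T$}
\STATE Serve the panel members as described above.
\FOR{each regular user $u$, in parallel}
\IF{experts with at least half of the weight $\omega_u$ label some $i\in Z_t$ as $+1$}
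\STATE Recommend the first such item $i$.
\ELSE
\STATE Recommend a uniformly random item $i\in Z_t$.
\ENDIF
\STATE Set $\omega_u(h)\leftarrow\omega_u(h)\,(1+\Delta R_{ui}h(i))$ for all $h$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Decode}$(\cI,\theta,E)$}\label{alg:dec}
\begin{algorithmic}[1]
\STATE Start with the empty labeled set $(I,s)$.
\FOR{$i\in Z(\cI)$ in increasing order}
\STATE Guess $\hat y=+1$ if $G_\theta(I,s,i)\ge0$, and $\hat y=-1$ otherwise.
\STATE If $i\notin E$, output $\hat y$. If $i\in E$, output $-\hat y$ and add $i$ to $I$ with $s_i=-\hat y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Theoretical performance guarantees.}
We make three assumptions, with $K\ge2$.
\begin{itemize}
\item[\textbf{A1}] \textbf{Margin.} $|p_{ui}(t)-1/2|\ge\Delta$ for all $u,i,t$.
\item[\textbf{A2}] \textbf{Enough likable items.} In every round, each user has at least $\mu M$ likable items.
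\item[\textbf{A3}] \textbf{Popularity.} Each type that occurs is held by at least $N/K$ users in every round.
\end{itemize}
The first two are those of \cite{HPS}. The third is their condition on type sizes, with $\nu=1/K$, applied to our notion of type. They require users of one type to be correlated and different types to be incoherent. We require agreement on what is likable and no incoherence. Neither condition implies the other, and both allow the identical, separated preference vectors of \cite{BCS}.

\begin{example}
Suppose that four equally popular types like every item with probability $0.65$, except for three items at unknown positions. On these, the probabilities are $0.65+0.25c_j$, where $c$ ranges over the four sign vectors with $c_1c_2c_3=1$. For a user of random type, any two of the three items behave exactly like ordinary items. If types are redrawn in every session, nothing about the three positions is revealed until someone rates all three in one session. Meanwhile, a user who never changes keeps encountering them.
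\end{example}

Let $\Lambda=\log(MK/\delta)$ and $\Gamma=10^5\Lambda^3/(\mu\Delta^3)$. We write $x\lesssim y$ if $x\le\Gamma^{C}y$ for an absolute constant $C$, and $x\approx y$ if $x\lesssim y\lesssim x$. Note that $\Gamma$ does not depend on $N$.

\begin{theorem}\label{thm:up}
Assume \textbf{A1}--\textbf{A3} and $M\ge bT$. Let $\ell\in[T]$, and let $r$ be even, with $2\le r\le2+\log K$ and $\delta N\ge\Gamma^rK^{2+2/r}$. Suppose that either $\ell\ge\Gamma K^{2/r}$, or the instance has sessions of length $\ell\ge r$. Then for each user $u$, with probability at least $1-\delta$, \textsc{Crowd} achieves
\begin{equation}\label{eq:main}
\reg_u\ \lesssim\ (1+V_u)K^{2/r}+\frac T\ell\Big(\frac{K^2}{\delta N}\Big)^{1/(r-1)}+K\ell H_\ell .
\end{equation}
\end{theorem}

The algorithm is not given $r$ or $\ell$, so it attains the best admissible choice. In the lower bound we allow $r=0$ and read $K^{2/0}$ as $\infty$.

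\begin{theorem}\label{thm:low}
Let $\Delta=1/10$, $\mu=1/4$, $K\ge8$ and $N\ge12K\log(5KT)$. Let $\ell\in[T]$, let $r\ge0$ be even, and let $m$ be an integer with
\[
280M/T\le m\le\min\{K^{2/r}/32,\ M/5\}.
\]
Suppose that either $\ell\le r+1$ or $N\lceil T/\ell\rceil(m\ell/M)^{r+2}\le1/5$. Then for every algorithm there is an instance with sessions of length $\ell$, satisfying \textbf{A1}--\textbf{A3}, in which user $1$ never changes and
\[
\pr\Big[\reg_1\ge\frac{mT}{14M}\Big]\ge\frac23 .
\]
In this instance, users of the same type have identical preference vectors.
\end{theorem}

The instance also satisfies the (in)coherence assumption of \cite{HPS} for a partition of the users into two classes, with every change a change of class. The spillover is therefore present in their model as well.

To combine the theorems, fix $\Delta=1/10$, $\mu=\delta=1/4$ and $M=bT$. The spillover of a class of instances satisfying \textbf{A1}--\textbf{A3} is the least integer $x\ge1$ for which some algorithm guarantees $\pr[\reg_u>x]\le1/4$, on every instance of the class and for every $u$ with $V_u=0$. Write $\spill$ for the spillover of the $\ell$-spaced instances, and $\spill_{\rm ses}$ for that of the instances with sessions of length $\ell$.

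\begin{corollary}\label{cor}
Let $K\ge8$ and $V=T/\ell$.
\begin{enumerate}
\item[(i)] Let $r$ be even, with $2\le r\le2+\log K$, $\ell\ge\Gamma K$ and $N\ge4\Gamma^rK^3$. Then
\[
KV^{r-1}\le N\le V^{r+1}/K^4\qquad\Longrightarrow\qquad\spill\approx K^{2/r}.
\]
\item[(ii)] Let $r=2\lfloor\ell/2\rfloor\le2+\log K$. For every $N\ge4\Gamma^{r+2}K^3T^r$,
\[
\spill_{\rm ses}\approx\min\{T,\ K^{2/r}\}.
\]
\item[(iii)] If $N\ge4\Gamma^2K^3$, then $\spill\lesssim V$. In particular, the spillover is $\lesssim1$ when nobody changes.
\end{enumerate}
\end{corollary}

The proofs are in the appendices. Part (i) applies when $V=T^c$ with $0<c<1$, the scaling discussed in \cite{HPS}, and gives the example in the introduction with $r=2j$. Part (iii) shows that the polynomial dependence on $K$ is caused by the changes of the other users. By part (ii), when sessions have length one the regret is linear up to logarithms. Length two brings it down to $K$, length three gives nothing more, and length four gives $\sqrt K$.

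Spacing matters. Apply Theorem~\ref{thm:low} with $r=0$ and $\ell=1$ to the first $V$ rounds, and freeze all preferences afterwards. For $V$ above a constant, this forces regret $\Omega(V)$ on a user who never changes, with fewer than $V$ changes per user. Conversely, suppose that $\delta N\ge\Gamma^2K^3$. Theorem~\ref{thm:up} with $r=2$ and $\ell=\lceil\Gamma K\rceil$ gives, for arbitrary patterns of change,
\[
\reg_u\lesssim K(1+V_u)+K^2\overline V+KT/(\delta N).
\]
(If this $\ell$ exceeds $T$, the bound is trivial.) There is no $\sqrt{VT}$ term, and the number of changes need not be known.

The exceptional event in Theorem~\ref{thm:up} includes being assigned to a panel. It contributes at most $\delta T$ to the expected regret, as the tolerance does in \cite{HPS}. Taking $\delta=1/T$ gives \eqref{eq:main} in expectation for every user, with $N/T$ in place of $\delta N$.

The main step of the upper bound is the following. Label any $d\approx K^{2/r}$ items according to a popular type. After normalization, users of that type contribute about $\Delta^r/K$ to the potential. Since $r$ is even, all the other users together can subtract only about $(r/d)^{r/2}$. So the potential is positive. But the potential of the set stored by \textsc{Decode} is never positive. Fewer than $d$ corrections therefore suffice to recover the type on an entire batch.

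\section{Conclusion and Outlook}

A user who never changes pays for the changes of others. The price is $K^{2/r}$, where $r$ is the highest even order of dependence among items that the population can reveal.

Several questions remain. Our algorithm aggregates exponentially many experts, and we do not know whether its guarantee is attainable in polynomial time. Corollary~\ref{cor}(i) leaves open a range of $N$, of multiplicative width $K^5$, between consecutive steps. The bounds match for high-probability regret, while our bound in expectation needs about $T$ times as many users. Finally, the lower bound is tight for catalogs within logarithmic factors of the horizon. A much larger catalog may reduce the spillover.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:up}}

Write $(x)_r=x(x-1)\cdots(x-r+1)$. For integers $x\ge r$ we have $\binom xr\ge(x/r)^r$ and $(x)_r\ge(x/e)^r$. Define
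\[
\kappa=\frac{\Delta^r}{8K},\qquad d=\big\lceil4r\kappa^{-2/r}\big\rceil,\qquad L=d\log M+\log\frac{4T}\delta,\qquad n_0=\frac{\alpha N}{8(40b)^rL},
\]
and $\rho_*=n_0^{1/(r-1)}$. We have $r\le\Lambda$, $2\le b\le2\Lambda/\mu$, $\alpha\ge\delta/(6\Lambda)$ and $L\le2d\Lambda$. Substitution gives
\begin{equation}\label{eq:par}
d\le5r\kappa^{-2/r}\le\frac{40\Lambda}{\Delta^2}K^{2/r}\le\frac\Gamma4K^{2/r},
\qquad
\kappa^2n_0\ge\frac{\delta N}{\Gamma^rK^{2+2/r}}\ge1 .
\end{equation}
In particular $n_0\ge\kappa^{-2}\ge4^r$ and $n_0\ge\delta N/(\Gamma^rK^{2/r})$. Hence
\begin{equation}\label{eq:rho}
\rho_*\ge4,\qquad\frac d{\rho_*}\lesssim\Big(\frac{K^2}{\delta N}\Big)^{1/(r-1)} .
\end{equation}

\subsection{Exchangeable Signs}

Let $e_j$ denote the $j$th elementary symmetric polynomial. The first lemma rests on the classical bound for the roots of Krawtchouk polynomials.

\begin{lemma}\label{lem:ex}
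Let $r\ge2$ be even, let $k\ge r$, and put $\tau=2\sqrt{r/k}$. Every $x\in\{\pm1\}^k$ satisfies $e_r(x)\ge-(4rk)^{r/2}/r!$. If $X_1,\dots,X_k$ are exchangeable random signs, then
\[
\E[X_1\cdots X_r]\ge\frac{k^r}{(k)_r}\Big[\big(|\E X_1|-\tau\big)_+^r-\tau^r\Big].
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_ix_i$ and $Q_j=j!\,e_j(x)$. Since $x_i^2=1$, we have $\Sigma e_j=(j+1)e_{j+1}+(k-j+1)e_{j-1}$, that is,
\[
Q_{j+1}=\Sigma Q_j-j(k-j+1)Q_{j-1}.
\]
Thus $Q_r$ is the characteristic polynomial, evaluated at $\Sigma$, of the symmetric tridiagonal $r\times r$ matrix with zero diagonal and off-diagonal entries $\sqrt{j(k-j+1)}\le\sqrt{rk}$. Its spectrum is symmetric about zero and lies in $[-\tau k,\tau k]$. Therefore $Q_r=\prod_{j\le r/2}(\Sigma^2-\lambda_j^2)$ with $|\lambda_j|\le\tau k$.

If $|\Sigma|\ge\tau k$, each factor is at least $(|\Sigma|-\tau k)^2$. Otherwise each has absolute value at most $(\tau k)^2$. In both cases
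\[
Q_r\ge(|\Sigma|-\tau k)_+^r-(\tau k)^r .
\]
This gives the first claim. For the second, exchangeability gives $\E Q_r=(k)_r\E[X_1\cdots X_r]$. The right-hand side above is convex in $\Sigma$, so Jensen's inequality applies.
\end{proof}

\subsection{Popular Types Have Positive Potential}

\begin{lemma}\label{lem:pos}
Fix the slates, a type $s$, and a design $\theta=(\cB,\cW,r)$ of scale $B$ with $J$ windows of length $w\ge r$. Suppose that
\begin{enumerate}
\item[(a)] $Jw\ge B/2$ and $\rho:=B/w\le\rho_*$;
\item[(b)] either $w\ge d$, or all rating probabilities are constant on each window;
\item[(c)] for at least $NJ/(4K)$ pairs $(v,W)\in[N]\times\cW$, user $v$ has type $s$ throughout $W$.
\end{enumerate}
Then, with probability at least $1-\delta/(4T)$, every $I\subseteq Z(\cB)$ of size $d$ satisfies $\Phi_\theta(I,s|_I)>0$.
\end{lemma}

\begin{proof}
Fix $I$ and write $\Phi_\theta(I,s|_I)=\sum_{v\in[N]}Y_v$, where $Y_v$ is the contribution of $v$ to \eqref{eq:phi}. It is zero if $v$ is not in panel $B$. The $Y_v$ are independent. Let $n=bB=|Z(\cB)|$. For a panel member, let $U$ be the number of $r$-subsets of $I$ received within a single window. Its mean is
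\begin{equation}\label{eq:z}
z=J\binom dr\frac{(w)_r}{(n)_r}\ \ge\ \frac\rho2\cdot\frac{4^r}{\kappa^2}\cdot(eb\rho)^{-r}\ \ge\ \kappa^{-2}b^{-r}\rho^{1-r}.
\end{equation}

\emph{The mean.} Fix $(v,W)$ and put $x(t,i)=s_i(2p_{vi}(t)-1)$. Given that an $r$-set is received in $W$, its items occupy uniformly random distinct rounds of $W$. The expected contribution of $(v,W)$ is therefore $\alpha(z/J)g_{v,W}$, where
\[
g_{v,W}=\E\prod_{j=1}^rx(t_j,i_j).
\]
Here the $i_j$ are sampled from $I$, and independently the $t_j$ from $W$, both without replacement.

If $w\ge d$, extend both samples to length $d$. Given them, let $X_1,\dots,X_d$ be independent signs with means $x(t_j,i_j)$. If the probabilities are constant on $W$, the rounds are irrelevant and only the item sample needs extending. In either case the $X_j$ are exchangeable and $g_{v,W}=\E[X_1\cdots X_r]$. For the pairs in (c), \textbf{A1} gives $\E X_1\ge2\Delta$.

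Apply Lemma~\ref{lem:ex} with $k=d$, so that $\tau^r\le\kappa$ and $\tau\le\Delta$. The average of $g_{v,W}$ over all pairs is at least
\[
\frac{d^r}{(d)_r}\Big[\frac{\Delta^r}{4K}-\kappa\Big]\ge\kappa .
\]
Hence $\sum_v\E Y_v\ge\alpha Nz\kappa$.

\emph{The second moment.} For a panel member, $|Y_v|\le U$. Condition on a given $r$-set $S$ being received in a given window $W$. Any $j\le r$ given items outside $S$ are then received in a given window with probability at most $(w)_j/(n-r)_j\le(2w/n)^j$, since $n\ge2w\ge w+r$. There are at most $\binom rjd^j/j!$ subsets $S'\subseteq I$ of size $r$ with $|S'\setminus S|=j$. If $j<r$, the only window that can contain $S'$ is $W$. With $\lambda=dw/n$, the conditional mean of $U$ is thus at most
\[
J\frac{(2\lambda)^r}{r!}+2^r\max_{j\le r}\frac{(2\lambda)^j}{j!}.
\]
The maximum equals $(2\lambda)^r/r!$ if $2\lambda\ge r$, and is at most $e^r$ otherwise. Also $z\ge J(\lambda/e^2)^r/r!$. So the display is at most $15^rz+30^rz+6^r\le40^r(z+1)$. Summing over $(S,W)$ gives $\E U^2\le40^rz(z+1)$, and hence
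\[
\sum_v\E Y_v^2\le\alpha N\,40^rz(z+1).
\]

\emph{The lower tail.} If $v$ receives $k_W$ items of $I$ in window $W$, that window contributes at least $-(4rk_W)^{r/2}/r!$, by Lemma~\ref{lem:ex}. (It contributes zero if $k_W<r$.) Since $\sum_Wk_W\le d$, \eqref{eq:par} gives
\[
Y_v\ge-(4rd)^{r/2}/r!\ge-\beta,\qquad\beta:=13^r/\kappa .
\]
Bernstein's inequality \cite[Section 2.8]{BLM} states that independent variables $Y_v\ge-\beta$ satisfy, for $a>0$,
\[
\pr\Big[\sum_v(Y_v-\E Y_v)\le-a\Big]\le\exp\Big(-\frac{a^2}{2(\sum_v\E Y_v^2+\beta a/3)}\Big).
\]
Take $a=\alpha Nz\kappa$. By \eqref{eq:z}, \eqref{eq:par} and (a), the fraction in the exponent is at least
\[
\frac{\alpha N\kappa^2\min\{z,1\}}{8\cdot40^r}\ \ge\ L\min\{n_0\rho^{1-r},\ n_0\kappa^2\}\ \ge\ L .
\]
So $\pr[\Phi_\theta(I,s|_I)\le0]\le e^{-L}$. A union bound over at most $M^d$ sets $I$ finishes the proof.
\end{proof}

\subsection{Regret When Some Expert Is Correct}

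Fix a user $u$. For $i\in Z_t$, let $y_i=+1$ if $i$ is likable for $u$ in round $t$, and $y_i=-1$ otherwise.

\begin{lemma}\label{lem:vote}
Condition on the slates, the panel assignment, and all recommendations and ratings of panel members. Suppose that $u$ is regular, that every slate contains an item with $y_i=+1$, and that some expert $h^*$ outputs $y$. Then, with conditional probability at least $1-\delta/4$,
\[
\reg_u\le\frac b{\Delta^2}\Big(\log\frac1{\omega(h^*)}+\log\frac4\delta\Big).
\]
\end{lemma}

\begin{proof}
The conditioning fixes the labels of all experts. It does not affect the law of the ratings of $u$, because panels ignore regular users.

There are at most $T^5$ nontrivial designs, and $\sum_EM^{-|E|}\le e$. The pieces with a given first round thus have total weight at most $2eT^6M^{-9}\le1/2$. Summing over the number of pieces gives $\sum_h\omega(h)\le1$.

Let $i_t$ and $R_t$ be the item and the rating of $u$ in round $t$, and set
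\[
\Psi_t=\sum_h\omega(h)\prod_{j\le t}\frac{1+\Delta R_jh(i_j)}{1+\Delta R_jy_{i_j}} .
\]
Then $\Psi_0\le1$ and $\Psi_T\ge\omega(h^*)$. Let $q$ be the fraction of the current weight on experts that mislabel $i_t$, and let $X=R_ty_{i_t}$. Then
\[
\frac{\Psi_t}{\Psi_{t-1}}=1-\frac{2q\Delta X}{1+\Delta X}=1-2q\Delta\,\frac{X-\Delta}{1-\Delta^2}.
\]
Given the past and $i_t$, we have $\E X\ge2\Delta$, so this ratio has mean at most $1-2q\Delta^2$.

If the vote selects an unlikable item, then $q\ge1/2$. If the item is chosen at random, then with probability at least $1/b$ it is likable, and in that case $q>1/2$. So in every round in which regret is possible, the ratio has mean at most $1-\Delta^2/b$ given the past. In the other rounds its mean is at most $1$. It follows that $\Psi_t$ multiplied by $\exp((\Delta^2/b)\cdot\text{regret up to }t)$ is a supermartingale. Hence $\E\exp(\Delta^2\reg_u/b)\le1/\omega(h^*)$, and Markov's inequality gives the claim.
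\end{proof}

\subsection{Collecting Terms}

It remains to exhibit a correct expert of large weight. By \eqref{eq:par}, it suffices to treat two cases:
\begin{itemize}
\item \emph{Case 1:} $\ell\ge4d$.
\item \emph{Case 2:} the instance has sessions of length $\ell$, and $r\le\ell<4d$.
\end{itemize}
Let $B_0$ be the least power of two that is at least $16d$. Let $B_1$ be the largest power of two that is at most $\min\{\ell\rho_*/4,T/2\}$. Then
\begin{equation}\label{eq:B}
B_0\le32d,\qquad T/B_1\le\max\{2,\ 8T/(\ell\rho_*)\}.
\end{equation}
If $B_1<B_0$, then $T\le32d\,T/B_1$, and \eqref{eq:main} follows from \eqref{eq:par}, \eqref{eq:rho} and $\reg_u\le T$. Assume therefore that $B_1\ge B_0$.

Partition $[T]$ into the initial interval $(0,B_0]$, the batches $(B,2B]$ for scales $B_0\le B<B_1$, and the batches of scale $B_1$ other than the first. For each of these batches, of scale $B$ say, we choose windows in its preceding batch.

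\emph{Case 1.} Tile the preceding batch with windows whose length $w$ is the largest power of two not exceeding $\min\{\ell,B\}/2$. Then $w\ge d$, and $J=B/w$ is even and at most $\max\{2,4B/\ell\}\le\rho_*$. So (a) and (b) of Lemma~\ref{lem:pos} hold.

Group the windows into consecutive pairs, and fix a type $s$ that occurs. At least $N/K$ users have type $s$ in the last round of the first window of a pair. Such a user has type $s$ throughout one of the two windows, unless the user changes twice inside the pair. The second of those changes would be hasty, since $2w\le\ell$. So if the preceding batch contains $F$ hasty changes, the count in (c) is at least $NJ/(2K)-F$.

Call the batch \emph{spoiled} if $F>NJ/(4K)$. An unspoiled batch satisfies (c). A spoiled batch has length $B=Jw\le2K\ell F/N$. Each round lies in the predecessor of at most one batch per scale. The spoiled batches therefore have total length at most $2K\ell H_\ell\log_2T$.

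\emph{Case 2.} Take as windows the complete sessions inside the preceding batch. Since $B\ge4\ell$, they cover at least $B-2\ell\ge B/2$ rounds. Also $B/\ell\le\rho_*$. So (a) and (b) hold, and (c) follows from \textbf{A3}. No batch is spoiled.

\emph{The expert.} Make the initial interval and each spoiled batch a piece with the trivial design, and let $E$ be the set of its slate items with $y_i=-1$. These pieces output $y$, using at most $b$ corrections per round.

Cut the remaining batches at the changes of $u$. On each resulting interval, $u$ has a single type $s$. Use the design of order $r$ with the windows chosen above. Define $E$ during the run of \textsc{Decode} as the set of items whose guess differs from $s$. This piece also outputs $y$.

The set stored by \textsc{Decode} is labeled according to $s$. Its potential starts at zero and never increases. On the event of Lemma~\ref{lem:pos} it therefore never reaches size $d$, and so $|E|<d$. The intervals, designs and types just chosen depend only on the instance, and there are at most $T$ of them. All these events thus hold together with probability at least $1-\delta/4$. The resulting expert $h^*$ then satisfies
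\begin{equation}\label{eq:code}
\frac{\log(1/\omega(h^*))}{\log M}\le(9+d)\Big(1+V_u+\log_2T+\frac T{B_1}\Big)+b\big(B_0+2K\ell H_\ell\log_2T\big).
\end{equation}

User $u$ belongs to a panel with probability $\delta/4$. By \textbf{A2}, some slate has no item with $y_i=+1$ with probability at most $T(1-\mu)^b\le\delta/4$. So with probability at least $1-\delta$, both \eqref{eq:code} and the conclusion of Lemma~\ref{lem:vote} hold. Substituting \eqref{eq:par}, \eqref{eq:rho} and \eqref{eq:B} gives \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:low}}

\subsection{The Instance}

We use the following result \cite{ABI}. For all $k,j\ge1$ there is a multiset of $2^{1+kj}$ vectors in $\{\pm1\}^{2^k-1}$ such that, for a uniformly chosen member, every set of at most $2j+1$ coordinates is uniformly distributed.

For $r\ge2$, take $j=r/2$ and the largest $k$ with $2^{kr/2}\le K/8$. Then $2^k>K^{2/r}/16\ge2m$, so we may keep the first $m$ coordinates. For $r=0$, take the two constant vectors in $\{\pm1\}^m$. In both cases we obtain a multiset $\cC$ of at most $K/4$ \emph{words} in $\{\pm1\}^m$ that is uniform on every set of at most $r+1$ coordinates.

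Draw distinct \emph{hidden items} $\mathbf h=(h_1,\dots,h_m)$ uniformly from $[M]$, and an independent uniform $\sigma\in\{\pm1\}^m$. Let $\chi_i=(-1)^i$. A user with \emph{class} $\epsilon\in\{\pm1\}$ and word $c$ has probabilities given by
\[
2p_{ui}-1=\epsilon\chi_i\cdot\begin{cases}0.3+0.5\,\sigma_jc_j,&i=h_j,\\0.3,&i\text{ is not hidden.}\end{cases}
\]
User $1$ has class $+1$ and a fixed word of $\cC$ throughout. In session $a$, user $v\ge2$ has class $(-1)^{v+a}$ and an independent uniform word from $\cC$.

Assumption \textbf{A1} holds because $|2p_{ui}-1|\ge0.2$. Assumption \textbf{A2} holds because $\lfloor M/2\rfloor-m\ge M/4$. The type determines $(\epsilon,c)$, and hence the preference vector.

In each session, the number of users $v\ge2$ with a given pair $(\epsilon,c)$, $c\in\cC$, is binomial with mean at least $(N-2)/(2|\cC|)\ge1.5N/K$. By Chernoff's bound it is below $N/K$ with probability at most $e^{-N/(12K)}$. There are at most $K/2$ such pairs and $T$ sessions, so \textbf{A3} fails with probability at most $1/10$.

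For the remark following the theorem, the inner product $\langle2\mathbf p_u-\mathbf1,2\mathbf p_v-\mathbf1\rangle$ is at least $0.09(M-m)-0.16m\ge0.04M$ within a class, and at most $-0.04M$ across classes. This gives the (in)coherence condition of \cite{HPS} with $\gamma_1=0$ and $\gamma_2=1/2$.

\subsection{Comparison With Independent Ratings}

Let $\pr$ be the joint law of $\mathbf h$, $\sigma$ and the transcript of all recommendations and ratings. Let $\mathbb Q$ be the same law when the words of users $v\ge2$ are drawn uniformly from $\{\pm1\}^m$ instead. Let $\mathcal O$ be the event that some user $v\ge2$ receives at least $r+2$ hidden items in one session.

The two laws agree outside $\mathcal O$. Indeed, given $(\mathbf h,\sigma)$, the probability of a transcript is a product of the algorithm's choice probabilities, the rating probabilities of user $1$, and one factor for each session of each other user. That factor averages, over the word, the probability of the session's ratings. Outside $\mathcal O$ it involves at most $r+1$ coordinates of the word, so it is the same under both laws.

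Under $\mathbb Q$ and given $\mathbf h$, the signs $\sigma_jc_j$ are independent and uniform over all $j$, over user $1$, and over all sessions of the other users. Each is used at most once, because no recommendation is repeated. Whatever the past, the next adjusted rating $\epsilon\chi_iR_{ui}$ is therefore $+1$ with probability $0.65$. The classes and $\chi$ are deterministic. It follows that under $\mathbb Q$ \emph{the transcript is independent of $\mathbf h$}. A union bound gives
\[
\mathbb Q(\mathcal O)\le N\lceil T/\ell\rceil\binom\ell{r+2}\Big(\frac mM\Big)^{r+2}\le\frac1{10}
\]
under either hypothesis of the theorem.

\subsection{Regret of the User Who Never Changes}

Under $\mathbb Q$, the number $X$ of hidden items received by user $1$ is hypergeometric, with mean $x=mT/M\ge280$ and variance at most $x$.

Given $\mathbf h$ and the transcript, the signs $\sigma_jc_j$ of user $1$ remain independent. Each is informed only by that user's rating of $h_j$. The adjusted rating is $+1$ with probability $0.9$ or $0.4$, according to the sign. So each value of the sign has posterior probability at least $0.05/0.35=1/7$. Exactly one of the two values makes $h_j$ unlikable.

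Thus $\reg_1$ stochastically dominates a $\mathsf{Binomial}(X,1/7)$ variable, which has mean $x/7$ and variance at most $x/7$. Chebyshev's inequality gives
\[
\mathbb Q[\reg_1<x/14]\le28/x\le1/10 .
\]
The regret is a function of $\mathbf h$, $\sigma$ and the transcript. Since the laws agree outside $\mathcal O$, we get $\pr[\reg_1\ge x/14]\ge8/10$. With probability at least $7/10$, this event and \textbf{A3} hold together. Some realization of the instance that satisfies \textbf{A3} therefore has $\reg_1\ge x/14$ with probability at least $7/10>2/3$.\qed

\section{Proof of Corollary~\ref{cor}}

In (i) and (ii), the hypotheses on $N$ imply the lower bounds on $N$ required by the theorems we apply. Recall that $M/T=b\lesssim1$. For the lower bounds we take
\[
m=\big\lfloor\min\{K^{2/r}/32,\ M/5\}\big\rfloor .
\]
If $m<280b$, the claimed rate is $\lesssim1$ and the lower bound is trivial. Otherwise Theorem~\ref{thm:low} gives spillover at least $m/(14b)\gtrsim\min\{T,K^{2/r}\}$, once its last hypothesis is checked.

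(i) Since $N\ge KV^{r-1}$, the second term of \eqref{eq:main} is at most $(4K)^{1/(r-1)}\le4K^{2/r}$. This gives the upper bound. For the lower bound, note that $K\le\ell\le T$, and that $N\le V^{r+1}/K^4$ implies
\[
N\lceil V\rceil\Big(\frac{m\ell}M\Big)^{r+2}\le\frac{2NK^{2+4/r}}{32^{r+2}V^{r+1}}\le\frac15 .
\]

(ii) Theorem~\ref{thm:low} applies because $\ell\le r+1$. The upper bound $T$ is trivial. For $r\ge2$, Theorem~\ref{thm:up} applies with sessions, and the second term of \eqref{eq:main} is at most $1$.

(iii) Let $r$ be the largest even integer with $\Gamma^{r-2}\le\sqrt K$. Then $2\le r\le2+\log K$ and $K^{2/r}\le\Gamma^4$. Moreover $\Gamma^rK^{2+2/r}\le\Gamma^2K^3\le\delta N$. If $\ell\ge\Gamma^5$, Theorem~\ref{thm:up} gives $\spill\lesssim1+V\le2V$. If $\ell<\Gamma^5$, then $\spill\le T\lesssim V$. Static instances are $T$-spaced, which corresponds to $V=1$.\qed

\end{appendices}
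\end{document}
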